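# Simple RNNs Capture Exactly the Fading Memory of an LSTM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple recurrent neural networks (SRNNs) have been observed to match long short-term memory networks (LSTMs) in online regression. We determine when this is possible for targets that an LSTM generates from independent, continuously distributed inputs. For almost every LSTM, the best long-run loss of an SRNN, over all widths, all bounded weights and all training rules with vanishing steps, equals the loss $L^*$ of predicting from a long input window and a finite-valued regime label. Online gradient descent on the output layer approaches $L^*$. No width, depth or instability of a gate-free recurrence improves on it, whereas an LSTM learner can reach zero loss. On an open set of LSTMs, $L^*=0$. On another, no such gate-free learner is appreciably better than a constant. The proof shows that the two networks are conditionally independent given the inputs and the regime. It combines Ax's transcendence theorem with an ergodic argument.

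## I. Introduction

### A. Preliminaries

In online regression, a learner reads an input, predicts a target, and updates its model once the target is revealed. Two standard models are the SRNN [2] and the LSTM [3], which adds multiplicative gates.

Vural, Ilhan, Yilmaz, Ergüt and Kozat [1] report that a contractive SRNN, trained by a windowed gradient method, predicts about as well as an LSTM. Their theory bounds local regret [4], which measures the size of gradients and does not compare the two models. This leaves open how much of an LSTM's performance an SRNN can achieve, and whether anything is lost by keeping the SRNN contractive.

We answer both questions for LSTM-generated data. The difficulty is that a non-contractive SRNN can remember forever and can approximate one LSTM step arbitrarily well. It might therefore retain some fraction of the LSTM's long-term memory. We prove that, apart from a finite-valued label, it retains none.

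### B. Prior Art and Comparison

Systems with fading memory can be approximated for all time by finite windows and by SRNNs [5], [6], and contractive LSTMs have fading memory [7]. Our achievability result adapts these constructions. Our main contribution is the matching converse, which assumes no stability of either network.

LSTMs have been separated from SRNNs on formal languages under finite precision or saturation [8], [9]. Those arguments rely on the SRNN having finitely many states. With unlimited precision, gate-free networks can simulate Turing machines [10]. We allow unlimited precision and obtain the exact average-case loss.

Chaos in LSTMs is documented in [11], and its effect on training and prediction is studied in [12], [13]. Sensitivity explains why an imperfect copy of a chaotic network fails. It does not exclude a much larger network that encodes the state differently, or one that stays partly correlated with it.

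Independence properties of sigmoidal units were used for identifiability in [14]. We obtain the independence we need from Ax's theorem [15]. The passage from a rank condition to a smoothing Markov kernel follows [16, Ch. 7]. Our independence theorem is a relative form of Furstenberg's disjointness [17].

### C. Contributions

- We prove that almost every LSTM is conditionally independent of every gate-free recurrent network, given the inputs and the regime (Theorem 1).
- We find the optimal long-run loss of slowly trained gate-free networks. A contractive SRNN approaches it, with an added clock if the LSTM is periodic (Theorem 2).
- We show that this loss vanishes on one open set of LSTMs and is nearly that of a constant predictor on another (Theorem 3).

### D. Organization of the Paper

Section II defines the models. Section III states the main results, Section IV gives the two extreme cases, and Section V concludes. The proofs are in the appendices.

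## II. Model and Problem Definition

We write $\sigma$ for the logistic function and Leb for Lebesgue measure. Products and quotients of vectors are entrywise. The norm of a signed measure is its total variation, and $F\mu$ is the image of $\mu$ under a map $F$.

The inputs $x_t$ are i.i.d., with a positive density on $X=[-1,1]^{n_x}$. The targets $d_t$ come from an LSTM with $n$ cells:

$$
\begin{aligned}
&a_t=(a^i_t,a^f_t,a^o_t,a^g_t)=Ay_{t-1}+Bx_t+b,\\
&i_t=\sigma(a^i_t),\quad f_t=\sigma(a^f_t),\quad o_t=\sigma(a^o_t),\quad g_t=\tanh a^g_t,\\
&c_t=f_tc_{t-1}+i_tg_t,\quad u_t=\tanh c_t,\quad y_t=o_tu_t,\quad d_t=v^Ty_t .
\end{aligned}\tag{1}
$$

Its state is $s_t=(c_t,y_t)=F_{x_t}(s_{t-1})$, with $s_0=0$ unless stated otherwise. We write $d_t=\varphi(s_t)$, $F_{x_{1:m}}$ for the $m$-step map, and $P$ for the Markov kernel of $s_t$. Let $\bar f<1$ be the largest forget-gate value for $y\in[-1,1]^n$ and $x\in X$. The box $S=[-\bar c,\bar c]^n\times[-1,1]^n$ with $\bar c=\max\{2,1/(1-\bar f)\}$ is invariant.

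Split $A$ and $B$ into blocks $A_*,B_*$ for $*\in\{i,f,o,g\}$. The LSTM is **admissible** if:

- **(G1)** no nonzero $q\in\mathbb Q^{4n}$ satisfies $q^TA=0$ or $q^TB=0$;
- **(G2)** $A_o$ is invertible, and the first column $\kappa$ of $B_g-A_gA_o^{-1}B_o$ has no zero entry.

Both conditions hold for Lebesgue-almost all weights.

The SRNN is

$$h_t=\tanh(Wh_{t-1}+Ux_t+\beta),\qquad \hat d_t=\vartheta^Th_t. \tag{2}$$

Our converse covers a larger class. A **gate-free network** has a state $h_t=G_\Theta(h_{t-1},x_t)\in\mathbb R^N$, where $G_\Theta$ is any finite feedforward circuit with weights $\Theta$. Each unit applies $\tanh$, $\sigma$, ReLU or the identity to an affine function of $h_{t-1}$, $x_t$ and earlier units. The prediction is $\hat d_t=\psi(\Theta,h_t)$ for any continuous $\psi$. The class includes stacked and leaky SRNNs, delay connections and deep transitions.

## III. The Optimal Loss

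### A. Online Learning Approach

An *architecture* fixes the circuit, the readout, and compact sets in which the weights and states must remain. A *learner* chooses weights $\Theta_t$ from the data before time $t$ and its own randomness. It then computes $h_t=G_{\Theta_t}(h_{t-1},x_t)$ and $\hat d_t=\psi(\Theta_t,h_t)$. The training rule may have unlimited memory and may know the LSTM. Its loss and its *speed* are

$$\mathcal L_T=\frac1T\sum_{t=1}^T\tfrac12\mathbb E(d_t-\hat d_t)^2,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\Theta_{t+1}-\Theta_t\| .$$

A learner of speed zero is **slow**. Examples are fixed networks and projected, clipped gradient methods with vanishing learning rates. Some restriction on speed is necessary. Otherwise the training rule could run the LSTM itself and store $s_{t-1}$ in $\Theta_t$.

### B. Rank and Smoothing Properties

From now on the LSTM is admissible. The first lemma says that input perturbations invisible to a gate-free network move the LSTM state in every direction.

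**Lemma 1.** *Fix a gate-free network with constant weights, any initial states $h_0,s_0$, and $k\ge2n(N+2)$. For almost every $x_{1:k}$, the Jacobians with respect to $x_{1:k}$ satisfy*

$$\operatorname{rank}D(h_k,s_k)=\operatorname{rank}Dh_k+2n .$$

*Proof.* See Appendix C.

**Lemma 2.** *In the same setting, let $Q(h,s;\cdot)$ and $Q_0(h;\cdot)$ be the laws of $(h_k,s_k)$ and $h_k$ when $(h_0,s_0)=(h,s)$.*

1. *$Q(h,s;\cdot)\ll Q_0(h;\cdot)\otimes\mathrm{Leb}$.*
2. *For each $h$, the map $s\mapsto Q(h,s;\cdot)$ is continuous in total variation.*
3. *If $\mu\ll\mathrm{Leb}$, then $x_{1:m}\mapsto F_{x_{1:m}}\mu$ is continuous in total variation.*
4. *There are finitely many disjoint sets $S_r\subset S$, probability laws $\pi_r\ll\mathrm{Leb}$ on them, and a permutation $r\mapsto r^+$ of some order $p$, such that $P(s,S_{r^+})=1$ on $S_r$ and $\pi_rP=\pi_{r^+}$. For each $s$, $P^{pj}(s,\cdot)$ converges in total variation to a mixture of the $\pi_r$. The limit is $\pi_r$ if $s\in S_r$.*

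*Proof.* See Appendix D.

We call $r$ the **regime** of a state in $S_r$. It records the recurrent class that the LSTM has entered and its periodic phase.

Let $\bar\pi=\sum_r\omega_r\pi_r$ be the Cesàro limit of the laws of $s_t$, so that $\omega_r=\omega_{r^+}$. Define

$$V_{r,w}=\mathbb E_{x_{1:w}}\operatorname{Var}_{s\sim\pi_r}\varphi(F_{x_{1:w}}s),\qquad L_w=\frac12\sum_r\omega_rV_{r,w},\qquad L^*=\lim_{w\to\infty}L_w. \tag{3}$$

Thus $L_w$ is the least loss attainable from the regime and the last $w$ inputs. The limit exists because conditioning gives $V_{r,w+1}\le V_{r^+,w}$.

**Remark 1.** Start two copies of the LSTM independently from the same $\pi_r$, with $r\sim\omega$, and give them the same inputs. Then $L^*=\frac14\lim_w\mathbb E(d_w-d'_w)^2$. Hence $L^*=0$ exactly when their outputs synchronize.

### C. Main Results

**Theorem 1.** *Fix an admissible LSTM and a gate-free network with constant weights. Let $\nu$ be any compactly supported stationary law of $(h_t,s_t)$ on $\mathbb R^N\times S$. In the associated two-sided stationary process, $s_0$ and $(h_t)_{t\le0}$ are conditionally independent given $(x_t)_{t\le0}$ and the regime of $s_0$.*

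*Proof.* See Appendix E.

**Theorem 2.** *Let the LSTM be admissible and let $\varepsilon>0$.*

1. *For each gate-free architecture there is $\delta>0$ such that every learner of speed at most $\delta$ has $\liminf_T\mathcal L_T\ge L^*-\varepsilon$. In particular, every slow gate-free learner has*
$$\liminf_{T\to\infty}\mathcal L_T\ge L^* .$$
2. *Some SRNN (2), with fixed hidden weights and an output layer trained by projected online gradient descent, is slow and has $\limsup_T\mathcal L_T\le L^*+\varepsilon$. If $p=1$, one can require $\|W\|,\|U\|\le\lambda$ for any prescribed $\lambda>0$.*
3. *For each compact box of LSTM weights, there is one slow learner using an $n$-cell LSTM that has $\mathcal L_T\to0$ for every target LSTM in the box.*

*Proof.* See Appendix F.

Slowly trained SRNNs therefore come arbitrarily close to the performance of an admissible LSTM **if and only if its outputs synchronize**. When $p=1$, restricting to contractive SRNNs costs nothing, provided that the width and the output-layer radius are free.

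**Remark 2.** The algorithm of [1] recomputes its state with the current weights. For $\|W\|\le\lambda<1$, the recomputed and running states differ by $O(\sum_j\lambda^j\|\Theta_t-\Theta_{t-j}\|)$. With learning rate $\eta$, the speed and the time average of this difference are both $O(\eta)$. Part 1 therefore also applies to that algorithm as $\eta\to0$.

**Remark 3.** The results are asymptotic and give no rate in $T$. Condition (G1) excludes rational weight matrices. The learner in Part 3 is not claimed to be efficient. Continuous inputs are essential: on binary inputs an SRNN can run any finite automaton, so it can share a parity bit with an LSTM forever.

## IV. Examples

Both outcomes occur on open sets of weights.

**Theorem 3.**

1. *If $A,B,b$ are sufficiently small and admissible, then $p=1$ and $L^*=0$.*
2. *For each $\varepsilon>0$ and $n_x\ge1$, there are $n$ and a nonempty open set of weights whose admissible members have $L^*\ge\frac14-\varepsilon$, while a constant predictor has long-run loss at most $\frac14+\varepsilon$.*
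3. *In Part 2, suppose that the gate-free network also receives the previous noisy label as an input. Here the label at time $t$ lies in $\{-\Lambda,\Lambda\}$ and has conditional mean $d_t$. If $\Lambda\ge\Lambda_0(\varepsilon)$, every slow learner still has $\liminf_T\mathcal L_T\ge\frac14-\varepsilon$.*

*Proof.* See Appendix G.

## V. Conclusion

For almost every LSTM driven by independent continuous inputs, we have identified what a slowly trained gate-free network can predict: the part of the output determined by the regime and by long input windows. A contractive SRNN with a clock already captures this part. Rates in terms of width, and the extension to dependent inputs, remain open.

## Appendix A: Preliminaries for the Proofs

We use the following published results.

**(R1)** [15, Thm. 3] Let $e_1,\dots,e_J$ be real analytic on $\mathbb R^m$ and linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(e_1,\dots,e_J,\exp e_1,\dots,\exp e_J)$ has transcendence degree over $\mathbb R$ at least $J$ plus the generic rank of the Jacobian of $(e_1,\dots,e_J)$.

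**(R2)** [18, Ch. V, §5] Suppose there are $k$ and $\epsilon>0$ such that $\mathrm{Leb}(E)\le\epsilon$ implies $P^k(s,E)\le1-\epsilon$ for all $s\in S$. Then Part 4 of Lemma 2 holds, apart from the absolute continuity.

**(R3)** [19, Ch. I] For i.i.d. continuous random maps of a compact metric space, every stationary law is a mixture of ergodic ones. The ergodic laws are the extreme stationary laws and are mutually singular. A stationary law is ergodic exactly when its product with the law of the input sequence is ergodic for the skew product.

**(R4)** [20] Projected online gradient descent with steps $1/\sqrt t$, on a ball and for convex losses with bounded gradients, has regret $O(\sqrt T)$ on every sequence.

**(R5)** [21, Thm. 4.1] One-hidden-layer networks with a smooth nonpolynomial activation approximate every $C^1$ function in $C^1$ on compact sets.

**(R6)** [22] The ring of germs of real analytic functions along a compact box is Noetherian.

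## Appendix B: Auxiliary Propositions

**Proposition 1.** *The function $\sigma(\alpha)\tanh\beta$ is not a finite sum of smooth functions of affine forms in $(\alpha,\beta)$.*

*Proof.* Such a sum is annihilated by a product of directional derivatives, which is a nonzero operator $\sum p_{jl}\partial_\alpha^j\partial_\beta^l$. The derivatives of $\sigma$ are polynomials in $\sigma$ of distinct degrees, so they are linearly independent. The same holds for $\tanh$. Hence $\sum p_{jl}\sigma^{(j)}(\alpha)\tanh^{(l)}(\beta)\not\equiv0$. ∎

**Proposition 2.** *Let $O\subset\mathbb R^m$ be open, and let $\Phi_a:O\to\mathbb R^m$ be jointly $C^1$ in its argument and in $a$. Suppose $\det D\Phi_{a_0}\neq0$ almost everywhere. For finite $\mu\ll\mathrm{Leb}$, we have $\Phi_{a_0}\mu\ll\mathrm{Leb}$ and $\|\Phi_a\mu-\Phi_{a_0}\mu\|\to0$ as $a\to a_0$.*

*Proof.* Taking images contracts total variation. By approximation and linearity, it suffices to treat a continuous density supported inside a small ball on which $D\Phi_a$ is close to a fixed invertible matrix for all $a$ near $a_0$. There $\Phi_a$ is a diffeomorphism. The change-of-variables formula and Scheffé's lemma give both claims. ∎

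Now fix $h_0,s_0,k$ and a gate-free network without ReLU units. Regard all quantities as analytic functions of $x=x_{1:k}\in\mathbb R^m$. Eliminate identity units and use $\sigma(z)=(1+\tanh(z/2))/2$. We obtain finitely many pre-activations $z_l$ such that each $z_l$, and each coordinate of $h_k$, has the form

$$\text{affine}(x)+\sum_lw_l\tanh z_l. \tag{4}$$

Let $\mathcal E$ be the $\mathbb Q$-span of the $z_l$, the coordinates of $a_1$ and the real constants. All its elements have the form (4). Let $K$ be the field generated over $\mathbb R$ by $x$ and $\exp\mathcal E$. By the chain rule, $Dh_k$ has entries in $K$.

**Proposition 3.** *The exponentials of the coordinates of the blocks $c_1,a_2,c_2,\dots,a_k,c_k$ are algebraically independent over $K$.*

*Proof.* Let $\mathcal V$ be the $\mathbb Q$-span of $\mathcal E$ and these coordinates. Let $e_1,\dots,e_J$ be any basis of $\mathcal V$ modulo constants. We first show that

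$$x,\ \exp e_1,\dots,\exp e_J\ \text{ are algebraically independent over }\mathbb R. \tag{5}$$

By countability, we can multiply the $m$ coordinates of $x$ by real numbers to get functions $e_{J+1},\dots,e_{J+m}$ that keep the family independent modulo constants. Its Jacobian has rank $m$, so the field in (R1) has transcendence degree at least $J+2m$.

By (1) and (4), every element of $\mathcal V$ is a polynomial in $x$ and in $\sigma$ and $\tanh$ of elements of $\mathcal V$. The field in (R1) is therefore algebraic over the field generated by the $J+2m$ elements $x,\exp e_1,\dots,\exp e_{J+m}$. These must be algebraically independent, which proves (5).

This gives a substitution rule. Suppose a polynomial in $x$ and in such activations vanishes identically. For a common denominator $M$, it is a rational function of $x$ and the $\exp(e_j/M)$. By (5), it still vanishes when, inside the activations, the $e_j$ are replaced by free real variables.

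By (5), it remains to show that the listed coordinates are linearly independent over $\mathbb Q$ modulo $\mathcal E$. Otherwise take the first block at which a relation appears:

$$q^T(\text{block})+R=E. \tag{6}$$

Here $q\ne0$ is rational, $R$ is a rational combination of earlier blocks, and $E\in\mathcal E$. By (G1) and minimality, the coordinates of $a_1$ and of the earlier blocks are independent modulo constants. Include them in the basis.

Now expand (6). Write $a_\tau=A(\sigma(a^o_{\tau-1})\tanh c_{\tau-1})+Bx_\tau+b$, write $c_\tau$ as a polynomial in the gates $i,f,g$ up to time $\tau$, and write $E$ in the form (4). Then apply the substitution rule.

- If the block is $c_t$, choose $j$ with $q_j\ne0$. Let $\alpha,\beta$ be the variables replacing $a^i_{t,j}$ and $a^g_{t,j}$.
- If the block is $a_t$, use (G1) to choose $j$ with $(q^TA)_j\ne0$. Let $\alpha,\beta$ be the variables replacing $a^o_{t-1,j}$ and $c_{t-1,j}$.

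Freeze all other variables. In both cases the expansion of $R$ involves neither $\alpha$ nor $\beta$. The left side of (6) is thus a nonzero multiple of $\sigma(\alpha)\tanh\beta$ plus a constant. The right side is a sum of functions of affine forms. This contradicts Proposition 1. ∎

## Appendix C: Proof of Lemma 1

Replace each ReLU of the unrolled network by zero or the identity, in all possible ways. This gives finitely many analytic networks. Discard the zero sets of those of their pre-activations that do not vanish identically. These sets are null, and near every remaining point the true network agrees with one of the analytic ones. We may therefore work in the setting of Proposition 3.

Put $K_1=K(u_1)$ and $K_t=K_{t-1}(i_t,f_t,o_t,g_t,u_t)$ for $t\ge2$. By Proposition 3, the $5n$ new elements are algebraically independent over $K_{t-1}$. The entries of $c_t$ and $Ds_t$ lie in $K_t$. Let $J_t=\partial s_t/\partial s_{t-1}$ and $p_t=\partial s_t/\partial x_{t,1}$. Row reduction gives

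$$\det J_t=\det A_o\prod_jf_{t,j}\,u_{t,j}\,o_{t,j}(1-o_{t,j}), \tag{7}$$

which is a nonzero element of $K_t$.

**One step.** Let $t\ge2$. Let $(\alpha,\beta)$ be a nonzero covector over $K_{t-1}$, split according to $(c,y)$, and put $(\alpha',\beta')=(\alpha,\beta)J_t^{-1}$. We claim:

- (a) $\alpha'\neq0$;
- (b) if $\alpha\ne0$, then $(\alpha',\beta')p_t\notin K_{t-1}$.

Drop the index $t$. Set $\gamma=\alpha'+\beta'o(1-u^2)$ and

$$\zeta_i=\gamma g\,i(1-i),\quad \zeta_f=\gamma c_{t-1}f(1-f),\quad \zeta_g=\gamma\, i(1-g^2),\quad \zeta_o=\beta'u\,o(1-o).$$

With $B_*^1$ the first column of $B_*$, the chain rule gives

$$\alpha=\gamma f,\qquad \beta=\sum_*A_*^T\zeta_*,\qquad (\alpha',\beta')p_t=\sum_*(B^1_*)^T\zeta_* .$$

Thus $\gamma=\alpha/f$, $\zeta_i$, $\zeta_f$ and $\zeta_g$ do not depend on $u$. Neither does

$$\zeta_o=A_o^{-T}\Big(\beta-\sum_{*\ne o}A_*^T\zeta_*\Big). \tag{8}$$

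If $\alpha'=0$, then $\zeta_o=\gamma(1-o)u/(1-u^2)$. This forces $\gamma=0$ and then $\beta'=0$, which is impossible. This proves (a).

After substituting (8), $(\alpha',\beta')p_t$ is a polynomial in $g$. The coefficient of $g_j^2$ is $-\kappa_j\alpha_ji_j/f_j$. By (G2), this proves (b).

**Many steps.** For $l=1,\dots,2n$, let $I_l=\{(l-1)(N+2)+2,\dots,l(N+2)\}$. Since $|I_l|=N+1$, there is a nonzero vector $v_l$ over $K$ with $Dh_kv_l=0$, supported on the first input coordinates at times in $I_l$. Put $e_{l,t}=Ds_tv_l$. We show by induction on $l$ that $e_{1,t},\dots,e_{l,t}$ are linearly independent for $t\ge l(N+2)$.

Let $\tau$ be the last time in the support of $v_l$, and let $\xi\in K\setminus\{0\}$ be the entry there. There is a covector $\ell$ over $K_{\tau-1}$ that has nonzero $c$-part and annihilates $e_{j,\tau-1}$ for all $j<l$. For $l=1$ this is trivial. For $l>1$, take a nonzero covector over $K_{\tau-2}$ annihilating the $e_{j,\tau-2}$, multiply it by $J_{\tau-1}^{-1}$, and use (a).

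The covector $\ell'=\ell J_\tau^{-1}$ annihilates $e_{j,\tau}$ for $j<l$. On the other hand,

$$\ell'e_{l,\tau}=\ell e_{l,\tau-1}+\xi\,\ell'p_\tau\ne0,$$

because the first term lies in $K_{\tau-1}$ and, by (b), the second does not. This gives independence at time $\tau$, and the invertible matrices $J_t$ preserve it afterwards.

Hence $\det(e_{1,k},\dots,e_{2n,k})$ is a nonzero quotient of analytic functions. At almost every $x$, the matrix $Ds_k$ therefore maps $\ker Dh_k$ onto $\mathbb R^{2n}$. ∎

## Appendix D: Proof of Lemma 2

**Parts 1 and 2.** Fix $(h,s)$. Near almost every input sequence, $h_k$ is analytic and has constant rank. By Lemma 1 and the constant rank theorem, there are local input coordinates $(\xi,\xi')$, with $\xi'\in\mathbb R^{2n}$, such that $h_k$ depends only on $\xi$ and $\partial s_k/\partial\xi'$ is invertible.

Split the input law into countably many pieces carried by such charts. On each chart, apply Proposition 2 to $(\xi,\xi')\mapsto(\xi,s_k)$, with $s_0$ as the parameter. The image of the piece is continuous in total variation at $s_0=s$. It also has a Lebesgue density, so it is absolutely continuous with respect to the product of its $\xi$-marginal and Leb. Mapping $\xi$ to $h_k$ and summing over the pieces preserves both properties.

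**Part 3.** By (7), for every $x$ the Jacobian of $F_x$ is singular only where some new cell value vanishes. That value is strictly increasing in the old one, so this set is null. Preimages of null sets are therefore null, and every composition $F_{x_{1:m}}$ is nonsingular almost everywhere. Apply Proposition 2.

**Part 4.** By Parts 1 and 2, the laws $P^k(s,\cdot)$, $s\in S$, have densities forming a compact subset of $L^1$. These are uniformly integrable, so (R2) applies. Each $\pi_r$ is the image of a law under $P^k$ and so has a density. ∎

## Appendix E: Proof of Theorem 1

**Reduction.** Choose a multiple $k$ of $p$ with $k\ge2n(N+2)$, and count time in blocks of $k$ steps. Write $\xi_t\in X^k$ for the block inputs and $\chi$ for the law of $\xi=(\xi_1,\xi_2,\dots)$. The joint kernel is $Q$, and in this appendix $P$ denotes the block kernel of the LSTM. The support of the $h$-marginal of $\nu$ is compact and forward invariant, so (R3) applies.

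The regime is constant in block time. Condition on its value $r$ and put $\pi=\pi_r$. Almost every ergodic component of the conditioned law has $s$-marginal $\pi$.

Fix a continuous $\phi:S\to[-1,1]$ and define

$$m_t(\mu,\xi)=\int\phi(F_{\xi_{1:t}}s)\,d\mu(s).$$

By martingale convergence, $Y^\circ_t=m_t(\pi,\xi_{-t+1:0})$ tends to $Y^\circ=\mathbb E[\phi(s_0)\mid\xi_{\le0}]$. It suffices to prove

$$Y:=\mathbb E[\phi(s_0)\mid h_{\le0},\xi_{\le0}]=Y^\circ. \tag{9}$$

The function $Y^\circ$ is the same for all ergodic components, so we may assume that $\nu$ is ergodic. Let $\rho$ be its $h$-marginal, and let $\mu_h$ be the conditional law of $s$ given $h$. Let $\mathcal J$ be the set of stationary laws with marginals $\rho$ and $\pi$. Both marginals are ergodic, so each member of $\mathcal J$ is a mixture of ergodic members of $\mathcal J$.

**Step 1: $\nu\ll\rho\otimes\pi$, and $\mathcal J$ has finitely many ergodic members.** Since $\nu=\nu Q$ and $\rho=\rho Q_0$, Lemma 2(1) gives $\nu\ll\rho\otimes\mathrm{Leb}$. A law with a density relative to a product measure is absolutely continuous relative to the product of its marginals. Thus $\nu\ll\rho\otimes\pi$, and $\mu_h\ll\pi$ for $\rho$-almost all $h$.

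Suppose $\nu_1,\nu_2,\dots$ are infinitely many distinct ergodic members. They are carried by disjoint sets $E_j$, and $Q(h,s;E_j)=1$ for $\nu_j$-almost all $(h,s)$. All have $h$-marginal $\rho$. Hence there are a single $h$ and points $s^j$ with $Q(h,s^j;E_j)=1$ for every $j$. These laws are mutually singular, which contradicts Lemma 2(2) and the compactness of $S$. Denote the ergodic members by $\nu_1,\dots,\nu_M$.

**Step 2: independent initial states select one $\nu_j$.** Let $\mathsf u(h,s)$ be the probability that, starting from $(h,s)$, the empirical measures of $(h_t,s_t,\xi_{>t})$ converge weakly to $\nu_j\otimes\chi$ for some $j$. This event is shift invariant, so $\mathsf u=Q\mathsf u$. By Lemma 2(2), $\mathsf u(h,\cdot)$ is continuous. By Birkhoff's theorem, $\int\mathsf u\,d\nu'=1$ for all $\nu'\in\mathcal J$.

Put $\gamma_T=\frac1T\sum_{t<T}(\rho\otimes\pi)Q^t$. Since $Q$ preserves continuous functions, a subsequence converges weakly to some $\nu'\in\mathcal J$. All these laws have $h$-marginal $\rho$, and $h\mapsto\mathsf u(h,\cdot)$ can be approximated in $L^1(\rho;C(S))$ by continuous maps. Therefore, along the subsequence,

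$$\int\mathsf u\,d(\rho\otimes\pi)=\int\mathsf u\,d\gamma_T\longrightarrow\int\mathsf u\,d\nu'=1 .$$

So an index $j=j(h,s,\xi)$ is selected $(\rho\otimes\pi\otimes\chi)$-almost surely.

**Step 3: a correlation with finitely many values.** Define

$$C_T(\mu,s,\xi)=\frac1T\sum_{t=1}^Tm_t(\mu,\xi)\,\phi(F_{\xi_{1:t}}s).$$

This is linear in $\mu$ and $1$-Lipschitz in total variation.

The variables $Y_t=m_t(\mu_{h_{-t}},\xi_{-t+1:0})=\mathbb E[\phi(s_0)\mid h_{-t},\xi_{-t+1:0}]$ form a bounded martingale converging to $Y$. Hence there are $\epsilon_w\to0$ such that, for $h_0\sim\rho$ and $t\ge w$,

$$\mathbb E\,\big|m_t(\mu_{h_0},\xi_{1:t})-m_w(\mu_{h_{t-w}},\xi_{t-w+1:t})\big|\le\epsilon_w. \tag{10}$$

This bound involves only $h_0$ and the inputs.

Draw $(h,s,\xi)\sim\rho\otimes\pi\otimes\chi$. By (10), up to an $L^1$ error $\epsilon_w+O(w/T)$, the variable $C_T(\mu_h,s,\xi)$ is the time average of

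$$H_w(h,s,\xi)=m_w(\mu_h,\xi)\,\phi(F_{\xi_{1:w}}s)$$

along the trajectory. The first factor can be approximated by continuous functions in $L^1(\rho\otimes\chi)$, and $(h_t,\xi_{>t})$ has law $\rho\otimes\chi$ for every $t$. By Step 2, the time average therefore converges in $L^1$ to $\int H_w\,d(\nu_j\otimes\chi)$, where $j$ is the selected index.

For each $j$, these integrals are Cauchy in $w$, by (10) and stationarity. Letting $w\to\infty$ gives

$$C_T(\mu_h,s,\xi)\to C(h,s,\xi)\quad\text{in }L^1(\rho\otimes\pi\otimes\chi), \tag{11}$$

where $C$ takes at most $M$ values.

**Step 4: the correlation does not depend on $h$.** Fix $l$, and draw $l$ further input blocks $\eta$ independently of $(h,s,\xi)$. Let $h'$ be the state reached from $h$ under $\eta$. Then $(h',s,\xi)\sim\rho\otimes\pi\otimes\chi$. By (10),

$$\mathbb E\,|C_T(F_\eta\mu_h,s,\xi)-C_T(\mu_{h'},s,\xi)|\le\frac1T\sum_{t\le T}\epsilon_t\to0 .$$

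By (11), $C_T(F_\eta\mu_h,s,\xi)\to C(h',s,\xi)$ almost surely along a subsequence.

Fix a typical $(h,s,\xi)$. By Lemma 2(3), the functions $\eta\mapsto C_T(F_\eta\mu_h,s,\xi)$ are equicontinuous on the cube $X^{kl}$. Along the subsequence they converge on a dense set, to values in a finite set. They therefore converge uniformly to a continuous function with finitely many values. The cube is connected, so this function is constant.

The limit is thus unchanged by averaging over $\eta$. Along the subsequence, $C_T(\mu_hP^l,s,\xi)\to C(h',s,\xi)$ almost surely. Consequently,

$$\liminf_T\mathbb E\,|C(h',s,\xi)-C_T(\pi,s,\xi)|\le\int\|\mu_hP^l-\pi\|\,d\rho(h).$$

The left side does not depend on $l$. The right side tends to zero as $l\to\infty$, by Lemma 2(4).

**Step 5: conclusion.** By (11) and Step 4, along a subsequence,

$$C_T(\mu_h,s,\xi)-C_T(\pi,s,\xi)\to0$$

in probability under $\rho\otimes\pi\otimes\chi$. By Step 1, the same holds under $\nu\otimes\chi$. Under that law, the two bounded terms have expectations $\frac1T\sum_{t\le T}\mathbb EY_t^2$ and $\frac1T\sum_{t\le T}\mathbb E(Y_t^\circ)^2$. Hence $\mathbb EY^2=\mathbb E(Y^\circ)^2$. Since $Y^\circ=\mathbb E[Y\mid\xi_{\le0}]$, this proves (9). ∎

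## Appendix F: Proof of Theorem 2

**Part 1.** Suppose the claim fails. Then there are learners with a common architecture and horizons $T_j\to\infty$ whose average expected weight movement tends to zero, while $\mathcal L_{T_j}\le L^*-\varepsilon$. Along a subsequence, the averages over $t\le T_j$ of the laws of $(\Theta_t,h_t,s_t)$ converge weakly to a law $\Gamma$. Its $s$-marginal is $\bar\pi$, and its expected loss is at most $L^*-\varepsilon$.

The input $x_{t+1}$ is independent of $(\Theta_t,h_t,s_t)$. By uniform continuity, replacing $\Theta_{t+1}$ by $\Theta_t$ in the next update changes the average of any continuous test function by $o(1)$. Thus $\Gamma$ is stationary for the dynamics with frozen weights. Almost every conditional law $\nu_\Theta$ of $(h,s)$ is then stationary for the network with weights $\Theta$.

Under $\nu_\Theta$, let $r_0$ be the regime of $s_0$. Theorem 1 gives

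$$\mathbb E\big(\varphi(s_0)-\psi(\Theta,h_0)\big)^2\ge\mathbb E\operatorname{Var}\big(\varphi(s_0)\mid h_{\le0},x_{\le0},r_0\big)=\sum_r\nu_\Theta(s\in S_r)\lim_{j\to\infty}V_{r,pj}.$$

Integrating over $\Theta$ turns the right side into $2L^*$, a contradiction.

**Part 2.** Choose a multiple $w$ of $p$ with $L_w\le L^*+\varepsilon/2$. The network has three groups of units.

The first is a delay line of length $w-1$. Each stage applies $z\mapsto\tanh(\lambda z/2)$ to the preceding stage, and the first stage applies it to the input. Take $\lambda=1$ if no value is prescribed.

The second, present only if $p>1$, is a clock. It is a ring of $p$ units, each applying $z\mapsto\tanh2z$ to its predecessor. It starts from $(a,0,\dots,0)$, where $a=\tanh 2a>0$.

Let $e_t$ consist of $x_t$ and the values of these two groups at time $t-1$. For $t\ge w$, it is a continuous injective function of $(x_{t-w+1:t},\,t\bmod p)$. Let $r(t)$ be the $t$-th image of $r$ under $r\mapsto r^+$. Then

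$$M_r(e_t)=\int\varphi(F_{x_{t-w+1:t}}s)\,d\pi_{r(t)}(s)$$

defines a continuous function on a compact set. Approximate each $M_r$ uniformly by a polynomial. Write these polynomials as combinations of finitely many powers $(a_l^Te)^j$ with $j\le D$.

The third group consists of the units $\tanh(\beta_0+m\tau a_l^Te_t)$ for $m=0,\dots,D$. Here $\beta_0$ is a point at which neither $\tanh$ nor any of its derivatives vanishes. The $j$-th finite difference in $m$, divided by $\tau^j\tanh^{(j)}(\beta_0)$, tends uniformly to $(a_l^Te_t)^j$ as $\tau\to0$. For small $\tau$, there are therefore readouts $\vartheta_r$ approximating the $M_r$ as closely as we wish. The weights into the third group are $O(\tau)$. Without the clock, this gives $\|W\|,\|U\|\le\lambda$.

Run the algorithm of (R4) on a ball containing all the $\vartheta_r$. It is slow, and on every sample path its average loss is at most that of the best $\vartheta_r$ plus $O(T^{-1/2})$.

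Fix a large $j$ and condition on $s_{pj}\in S_r$. The law of $s_{t-w}$ then approaches $\pi_{r(t)}$ in total variation, so $M_r(e_t)$ has expected loss $\frac12V_{r(t),w}+o(1)$. The probability that $s_{pj}$ lies in no $S_r$ tends to zero with $j$. Averaging over $t$ and $r$, and letting $j\to\infty$, gives $\limsup_T\mathcal L_T\le L_w+\varepsilon/2$.

**Part 3.** Given the inputs, each $d_t$ is analytic in the LSTM weights. By (R6), the set of weights in the box that agree with all targets seen so far is eventually constant. At time $t$, let $(\hat A,\hat B,\hat b,\hat v)$ be its lexicographically least element. This choice is eventually constant and then reproduces every target.

The training rule reruns this LSTM on the stored inputs to obtain $(\hat c_{t-1},\hat y_{t-1})$. Let $(c'_{t-1},y'_{t-1})$ be the learner's actual state. The learner uses the selected weights with the bias $\hat b+\hat A(\hat y_{t-1}-y'_{t-1})$, so its gates equal those of the rerun.

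Once the selection is constant, $c'_t-\hat c_t=\hat f_t(c'_{t-1}-\hat c_{t-1})$ decays geometrically. So do the prediction error and the bias correction. All quantities are uniformly bounded, so bounded convergence gives speed zero and $\mathcal L_T\to0$. ∎

## Appendix G: Proof of Theorem 3

**Part 1.** At $A=B=b=0$, the update is $(c,y)\mapsto(c/2,\frac12\tanh(c/2))$. For nearby weights, the maps $F_x$ are uniform contractions of $S$. All trajectories synchronize, so there is one regime and $L^*=0$.

**Part 2.** Fix small $\eta>0$ and then $\delta\ll\eta^2$. The constants in $O(\cdot)$ below are absolute.

*Construction.* Identify $\mathbb R^2$ with $\mathbb C$. Put $M_0(z)=z^2/|z|^2$ and $\varsigma(a)=\frac12\tanh(\frac12\tanh a)$. By (R5), there are linear maps $R:\mathbb R^n\to\mathbb C$ and $E:\mathbb C\to\mathbb R^n$, and a vector $e_0$, such that $M(z)=1+R\varsigma(Ez+e_0)$ is $\delta$-close to $M_0$ in $C^1$ on $\frac12\le|z|\le2$. The map $R$ is onto, since the range of $M_0$ is a circle.

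Let $z(s)=1+Ry$ and $\theta(s)=\arg z(s)$. Choose weights with $a^g=Ez(s)+e_0$, $a^i=a^o=0$, and $a^f$ a large negative constant. As that constant tends to $-\infty$, $F_x$ converges in $C^1$ on $S=[-2,2]^n\times[-1,1]^n$ to a map $\Psi(z(s))$ satisfying $z\circ\Psi=M$. Fix $K>2\sup\|D\Psi\|+2\|R^+\|+1$, where $R^+$ is a right inverse of $R$.

Consider all weights for which $\bar f<\frac12$, every $F_x$ is strictly within $\delta'$ of $\Psi\circ z$ in $C^1(S)$, and $|\varphi-\operatorname{Re}z+1|<\delta$ on $S$. They form a nonempty open set. Take $\delta'$ so small that $\delta'K(1+\|R\|)\le\delta$.

The set $\Omega=\{s\in S:\big||z(s)|-1\big|\le2\delta\}$ contains $0$ and is invariant. Along trajectories in $\Omega$,

$$\theta_{t+1}=2\theta_t+O(\delta)\pmod{2\pi},\qquad d_t=\cos\theta_t-1+O(\delta). \tag{12}$$

Consider the cone of tangent vectors $e$ with $|dz(e)|\le2|d\theta(e)|$ and $\|e\|\le K|d\theta(e)|$. For such $e$, the image $e'=DF_xe$ satisfies

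$$dz(e')=2\sqrt{-1}\,M_0(z)\,d\theta(e)+O(\delta)|d\theta(e)|,\qquad \|e'\|\le K|d\theta(e)| .$$

Hence $d\theta(e')=(2+O(\delta))\,d\theta(e)$, and the cone is invariant.

The vector $(0,R^+(\sqrt{-1}\,z))$ lies strictly inside the cone. Each interior point of $\Omega$ therefore has a small box around it that is a union of parallel segments tangent to the cone. The boundary of $\Omega$ is null.

*Decorrelation.* Fix the inputs and numbers $\alpha_t\in[-1,1]$, and let $s_0$ be uniform on such a box. We claim that

$$\Pr\Big(\Big|\frac1T\sum_{t<T}\alpha_t\cos\theta_t\Big|>2\eta\Big)\le C_0e^{-\eta^2T/4}, \tag{13}$$

where $C_0$ depends only on the box.

Along one segment, choose continuous real lifts with $\theta_{t+1}=2\theta_t+O(\delta)$, and put $\gamma=2^{-T}\theta_T$. Then $\theta_t=2^t\gamma+O(\delta)$ for all $t\le T$. By the cone estimate, $\gamma$ is monotone, with derivative at least $K^{-1}(1-O(\delta))^T$ in absolute value. Its range has bounded length. So $\gamma\bmod2\pi$ has density at most $C_1e^{O(\delta)T}$, where $C_1$ depends only on the box.

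For uniform $\gamma$, the variable $\cos(2^t\gamma)$ has conditional mean zero given $2^{t+1}\gamma\bmod2\pi$. Azuma's inequality in reverse time gives

$$\Pr\Big(\Big|\sum_{t<T}\alpha_t\cos(2^t\gamma)\Big|>\eta T\Big)\le2e^{-\eta^2T/2}.$$

Since $\delta\ll\eta^2$, this proves (13).

Up to arbitrarily small mass, an absolutely continuous law on $\Omega$ is dominated by a finite combination of uniform laws on boxes. For any such law, the probability in (13) therefore tends to zero.

Apply this to each $\pi_r$ with $\omega_r>0$. Taking $\alpha_t=1$ and using (12) shows that the long-run average of $\mathbb E\cos^2\theta_t$ is $\frac12+O(\eta)$. Taking $\alpha_t=\mathbb E[\cos\theta_t\mid x_{1:t}]$ shows that the long-run average of $\mathbb E\alpha_t^2$ is $O(\eta)$. The long-run average of $V_{r,t}$ is thus $\frac12+O(\eta)$, so $L^*=\frac14+O(\eta)$. The constant prediction $-1$ also has loss $\frac14+O(\eta)$. Choose $\eta$ small in terms of $\varepsilon$.

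**Part 3.** On $\Omega$ we have $|d_t|\le3$, and the label probabilities are continuous in the state. The compactness argument of Appendix F reduces the claim to a stationary law $\nu$ of a network with frozen weights.

For a fixed label string, the labels act as time-dependent biases. The proofs of Lemma 1 and Lemma 2(1) use only the unrolled circuit, so they apply to each string. Summing over the finitely many strings of length $k$ shows that, under $\nu$, the law of $s_0$ given $h_0$ is absolutely continuous.

Condition on $h_0$ and the inputs. Let $\alpha_t$ be $\hat d_t+1$ clipped to $[-1,1]$. This sequence is determined by the labels. For every $s_0$, each label string of length $T$ has probability at most $2^{-T}(1+3/\Lambda)^T$. Summing (13) over all strings bounds the probability of the event in (13), on each box, by

$$C_0(1+3/\Lambda)^Te^{-\eta^2T/4}.$$

This tends to zero when $\Lambda>12/\eta^2$. The long-run average of $\mathbb E(\cos\theta_t-\alpha_t)^2$ is therefore at least $\frac12-O(\eta)$. Clipping does not increase the distance to $\cos\theta_t$, so (12) gives the claim. ∎
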